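\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\setlist[enumerate,1]{label={\rm(\roman*)}}

\newcommand{\RR}{\mathbb R}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\set}[2]{\big\{#1\ \big|\ #2\big\}}
\newcommand{\oi}[2]{\left]#1,#2\right[}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\dom}{\operatorname{dom}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Exceptional sets for the convexity of\\ piecewise-defined functions}
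\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Bauschke, Lucet and Phan showed that finitely many convex functions, joined continuously on convex subsets of a Euclidean space, form a convex function if their subdifferentials intersect outside a finite set. We determine exactly which sets can replace the finite set: those that contain no relatively open piece of a hyperplane. This follows from a structure theorem that holds in every Banach space, for countably many convex pieces used on arbitrary sets. A continuous function built in this way either is convex or has concave corners along a whole piece of a d.c.\ hypersurface. In this generality, the admissible exceptional sets are exactly those that contain no such piece. In $\RR^d$ it therefore suffices to test on one fixed set of Hausdorff dimension one.
\end{abstract}

\section{Introduction}

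For $x\in\RR^d$, $d\ge2$, put $P(x):=\sum_k\max\{x_k,0\}$ and $Q(x):=\sum_k\max\{-x_k,0\}$, and let
\begin{equation}\label{e:PQ}
f(x):=\frac{P(x)^2+Q(x)^2}{P(x)+Q(x)}\quad\text{if }x\neq0,\qquad f(0):=0.
\end{equation}
This function is convex on each orthant. Bauschke, Lucet and Phan \cite[Theorem~5.1]{BLP} gave a convexity criterion for functions of this kind, which consist of finitely many convex pieces on convex cells. It asks that the active pieces have a common subgradient at every point outside a \emph{finite} set $E$. For $d=2$ this settles \eqref{e:PQ}. For larger $d$, it requires an inspection of the orthant faces of all positive dimensions, where up to $2^{d-1}$ pieces meet. Examples~7.2 and~7.3 of \cite{BLP} show that some infinite sets $E$ cannot be allowed.

A different behaviour is shown by
\begin{equation}
x\mapsto\min\big\{\|x\|^2,\|x\|\big\}.
\end{equation}
Its two pieces are convex, but one of its cells is not. The function is nonconvex, and the defect is visible at every point of the unit sphere.

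We prove that a defect can never be confined to a small set: \emph{a continuous function with countably many convex pieces either is convex or has concave corners at all points of a hypersurface patch} (Theorem~\ref{t:I}). Here a patch is a graph over an open subset of a hyperplane. The space is any Banach space, and the cells need not be convex, closed or measurable. From this we obtain the exact form of the criterion of \cite{BLP} and of two extensions of it (Theorem~\ref{t:II}):
\begin{center}
\begin{tabular}{cll}
\hline
class & cells & $E$ may be ignored if and only if it contains\\
\hline
(A) & countably many, arbitrary & no d.c.\ patch\\
(B) & countably many, convex & no convex patch\\
(C) & locally finite, convex & no flat patch\\
\hline
\end{tabular}
\end{center}
The abbreviation d.c.\ stands for difference of convex functions, and necessity in (B) is for separable spaces. The setting of \cite{BLP} lies in (C); see Remark~\ref{r:BLP}. In all three classes, $E\subseteq\RR^d$ may be the complement of countably many lines (Corollary~\ref{c:grid}). Work on removable sets, of which \cite{HPR} is the closest to ours, is discussed in Remark~\ref{r:rem}, and work on polyhedral subdivisions in Remark~\ref{r:poly}.

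Section~\ref{s:aux} contains elementary tools. Section~\ref{s:corner} shows how corners line up along graphs, and Section~\ref{s:sys} relates these graphs to the cells. The main results are proved in Section~\ref{s:main}. Section~\ref{s:test} applies them, and Section~\ref{s:lim} examines their hypotheses.

\medskip
\noindent{\bf Notation:}
$X\ne\{0\}$ is a real Banach space with dual $X^*$, and $U\subseteq X$ is nonempty, open and convex. We write $\cl$, $\inte$, $\ri$, $\dom$ and $\gra$ for closure, interior, relative interior, effective domain and graph. The function $\iota_A$ equals $0$ on $A$ and $+\infty$ elsewhere. A function is \emph{locally convex at} a point if it is convex on a ball around that point.

A \emph{splitting} of $X$ consists of a closed linear hyperplane $Y$ and a vector $v\notin Y$. We then write $(y,t)$ for $y+tv$. By the Hahn--Banach theorem, every $v\neq0$ belongs to a splitting. The letter $W$ always denotes a nonempty open convex subset of $Y$, and to \emph{shrink} $W$ is to replace it by a smaller set of this kind. For $\alpha<\beta$ we set
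\[
\Lambda_{\alpha,\beta}(\tau):=\min\{\alpha\tau,\beta\tau\}.
\]

\section{Convexity and local convexity}\label{s:aux}

\begin{fact}\label{f:cont}
{\rm(See \cite[Sections~2.2 and~2.4]{Zal}.)}
Let $g\colon U\to\RR$ be convex. If $g$ is bounded above, then it is continuous. If $g$ is continuous, then it is locally Lipschitz and has a subgradient at every point.
\end{fact}

\begin{fact}[Baire]\label{f:baire}
Let $M\neq\varnothing$ be the intersection of an open and a closed subset of a Banach space. If $M$ is a union of countably many sets, then the closure of one of them contains a nonempty relatively open subset of $M$.
\end{fact}

The next lemma is classical.

\begin{lemma}\label{l:mid}
Let $\varphi$ be continuous on an interval. Suppose that every interior point $t$ satisfies $2\varphi(t)\le\varphi(t+\tau)+\varphi(t-\tau)$ for all sufficiently small $\tau>0$. Then $\varphi$ is convex.
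\end{lemma}
\begin{proof}
Otherwise, after subtraction of an affine function, $\varphi$ vanishes at the ends of a compact subinterval and has a positive maximum on it. The smallest maximizer violates the hypothesis.
\end{proof}

In particular, a continuous function that is locally convex at each point of a convex set is convex on that set.

\begin{lemma}\label{l:max}
Let $f,g\colon U\to\RR$ be continuous. Suppose that $g$ is convex and that $f$ is locally convex at every point where $f>g$. Then $G:=\max\{f,g\}$ is convex.
\end{lemma}
\begin{proof}
If $f(x)>g(x)$, then $G$ is locally convex at $x$. Otherwise, for small $u$,
\[
2G(x)=2g(x)\le g(x+u)+g(x-u)\le G(x+u)+G(x-u).
\]
Now apply Lemma~\ref{l:mid} on each segment.
\end{proof}

\begin{lemma}\label{l:ab}
Let $K$ be a convex, relatively closed subset of $W\times[r,s]$ that meets $\{y\}\times[r,s]$ for every $y\in W$. Then
\[
K=\set{(y,t)}{y\in W,\ a(y)\le t\le b(y)},
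\]
where $a$ is continuous and convex and $b$ is continuous and concave. Either $a=b$ on $W$ or $a<b$ on $W$. If $h\colon W\to\RR$ is continuous and $\gra h\subseteq\gra a\cup\gra b$, then $h=a$ or $h=b$.
\end{lemma}
\begin{proof}
The fibres of $K$ are nonempty compact intervals $[a(y),b(y)]$. Since $K$ is convex, so are $a$ and $-b$. They are bounded, hence continuous by Fact~\ref{f:cont}. The function $b-a$ is nonnegative and concave on an open set, so it vanishes identically if it vanishes somewhere. The last claim follows because $W$ is connected.
\end{proof}

\section{Corners and ridges}\label{s:corner}

\begin{definition}[patch]
A \emph{patch} is a set $\gra h=\set{(y,h(y))}{y\in W}$, for some splitting of $X$ and some continuous $h\colon W\to\RR$. It is called \emph{flat}, \emph{convex} or \emph{d.c.}\ if it has such a description in which $h$ is, respectively, affine, convex, or a difference of two continuous convex functions.
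\end{definition}

Thus a convex patch is a piece of a convex hypersurface, and need not be a convex set. The graph of a continuous concave function is a convex patch, since $v$ may be replaced by $-v$. If $\dim X=1$, the patches are the singletons.

\begin{definition}[corner]
A function $\varphi$ on an open interval has a \emph{(concave) corner} at $b$ if there are $\alpha<\beta$ such that
\[
\varphi(t)\le\varphi(b)+\Lambda_{\alpha,\beta}(t-b)\quad\text{for all $t$ near $b$.}
\]
A function $f\colon U\to\RR$ has a corner at $x$ if $t\mapsto f(x+tv)$ has a corner at $0$ for some $v\in X$.
\end{definition}

At a corner we have
\begin{equation}\label{e:second}
f(x+\tau v)+f(x-\tau v)-2f(x)\le-(\beta-\alpha)\tau\quad\text{for all small }\tau>0.
\end{equation}
Hence $f$ is neither locally convex nor G\^ateaux differentiable there.

\begin{lemma}\label{l:1d}
Let $\varphi$ be continuous and nonconvex on an open interval $J$. Then $\varphi$ has a corner in each of the following cases:
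\begin{enumerate}
\item\label{l:1di} $\varphi$ is locally convex outside a finite set.
\item\label{l:1dii} There is a convex $\gamma\colon J\to\RR$ with $\varphi\le\gamma$ such that $\varphi$ is locally convex at every point where $\varphi<\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:1di}: Let $b$ belong to the finite set. Then $\varphi$ is convex on a closed interval on either side of $b$, so the one-sided derivatives $\varphi'_-(b)>-\infty$ and $\varphi'_+(b)<+\infty$ exist in the extended sense. If $\varphi'_-(b)\le\varphi'_+(b)$, then both are finite and
\[
\varphi(b+\tau)+\varphi(b-\tau)-2\varphi(b)\ge\tau\big(\varphi'_+(b)-\varphi'_-(b)\big)\ge0
\]
for small $\tau>0$. By Lemma~\ref{l:mid}, this cannot happen for every $b$. So for some $b$ we can choose $\varphi'_+(b)<\alpha<\beta<\varphi'_-(b)$, and this $b$ is a corner.

\ref{l:1dii}: Enumerate the components of the open set $\{\varphi<\gamma\}$. Let $\varphi_n$ equal $\varphi$ on the first $n$ components (on all of them, if there are fewer) and $\gamma$ elsewhere. Then $\varphi_n$ is continuous, $\varphi\le\varphi_n$, and $\varphi_n\to\varphi$ pointwise. Hence some $\varphi_n$ is nonconvex. It is locally convex except at the endpoints of those finitely many components, so by \ref{l:1di} it has a corner at such an endpoint $b$. Since $\varphi(b)=\gamma(b)=\varphi_n(b)$ and $\varphi\le\varphi_n$, the point $b$ is also a corner of $\varphi$.
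\end{proof}

Corners on an open family of parallel lines can be lined up.

\begin{lemma}\label{l:graph}
Let $J$ be an open interval and let $F\colon W\times J\to\RR$ be continuous. Suppose that $F(y,\cdot)$ has a corner for every $y\in W$. Then, after shrinking $W$, there are $[r,s]\subseteq J$, numbers $\alpha<\beta$, and a continuous $h\colon W\to\oi rs$ such that
\begin{equation}\label{e:R}
\big(\forall(y,t)\in W\times[r,s]\big)\quad F(y,t)\le F(y,h(y))+\Lambda_{\alpha,\beta}\big(t-h(y)\big).
\end{equation}
\end{lemma}
\begin{proof}
Take rationals $\alpha<\beta$ and rationals $r<r'<s'<s$ in $J$. Consider the set of those $y\in W$ for which some $b\in[r',s']$ satisfies
\begin{equation}\label{e:b}
(\forall t\in[r,s])\quad F(y,t)\le F(y,b)+\Lambda_{\alpha,\beta}(t-b).
\end{equation}
It is closed in $W$ because $[r',s']$ is compact. These countably many sets cover $W$, since $\Lambda_{\alpha,\beta}$ increases when $[\alpha,\beta]$ is replaced by a subinterval. By Fact~\ref{f:baire}, we may shrink $W$ so that it lies in one of them.

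If $b$ and $b'$ both satisfy \eqref{e:b} for the same $y$, then addition gives $0\le-(\beta-\alpha)|b-b'|$. Thus $b=:h(y)$ is unique. The graph of $h$ is closed in $W\times[r',s']$, so $h$ is continuous.
\end{proof}

The following is a local form of \cite[Lemma~3.5]{HPR}. We give a different proof, by level curves.

\begin{lemma}\label{l:lens}
Let $F\colon W\times[r,s]\to\RR$ and $h\colon W\to\oi rs$ be continuous and satisfy \eqref{e:R}. Suppose that $F$ is locally convex at every point of $(W\times\oi rs)\smallsetminus\gra h$. Then $y\mapsto F(y,h(y))-\mu h(y)$ is convex for every $\mu\in[\alpha,\beta]$.
\end{lemma}
\begin{proof}
By passage to the limit, it suffices to treat $\alpha<\mu<\beta$. Replace $F(y,t)$ by $F(y,t)-\mu t$, and then set $m(y):=F(y,h(y))$. With $c:=\min\{\mu-\alpha,\beta-\mu\}>0$, we have
\begin{equation}\label{e:tent}
F(y,t)\le m(y)-c\,|t-h(y)|.
\end{equation}
Suppose that $m$ is not convex. Restrict $y$ to a suitable segment, identified with $[0,1]$, and subtract an affine function of $y$ from $F$, so that $m(0)=m(1)=0<M:=\max_{[0,1]}m$. By \eqref{e:tent} and compactness, some $\lambda\in\oi0M$ exceeds $F(y,r)$ and $F(y,s)$ for all $y\in[0,1]$. Let $\oi{y_0}{y_1}$ be a component of $\{m>\lambda\}$. Then $m(y_0)=m(y_1)=\lambda$.

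Let $y\in\oi{y_0}{y_1}$. The function $F(y,\cdot)$ is convex on $[r,h(y)]$ and on $[h(y),s]$. It is below $\lambda$ at $r$ and $s$, and above $\lambda$ at $h(y)$. Hence it equals $\lambda$ at exactly two points $a(y)\in\oi r{h(y)}$ and $b(y)\in\oi{h(y)}s$, and it exceeds $\lambda$ exactly between them. Since $F-\lambda$ changes sign at these points, $a$ and $b$ are continuous.

Near $(y,a(y))$, the set $\{t\le a\}$ coincides with $\{F\le\lambda\}$, and $F$ is convex there. So $a$ is locally concave, hence concave. Likewise $b$ is convex. Thus $b-a$ is positive and convex on $\oi{y_0}{y_1}$. But \eqref{e:tent} gives $b-a\le2(m-\lambda)/c$, which tends to $0$ at both ends of this interval. This is impossible.
\end{proof}

\begin{definition}[ridge]\label{d:ridge}
Let $f\colon U\to\RR$ be continuous. A patch $S=\gra h$ is a \emph{ridge} of $f$ if there are $r<s$ and $\alpha<\beta$ such that $W\times[r,s]\subseteq U$, $h(W)\subseteq\oi rs$, inequality \eqref{e:R} holds for $F=f$, and the functions
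\[
p(y):=f(y,h(y))-\alpha h(y),\qquad q(y):=f(y,h(y))-\beta h(y)
\]
are convex on $W$.
\end{definition}

Every point of a ridge is a corner. Every ridge is a d.c.\ patch, because $h=(p-q)/(\beta-\alpha)$. A ridge remains a ridge when $W$ is shrunk. Finally, the convex functions $\psi_1(y,t):=p(y)+\alpha t$ and $\psi_2(y,t):=q(y)+\beta t$ satisfy
\begin{equation}\label{e:roof}
f\le\min\{\psi_1,\psi_2\}\ \text{ on }W\times[r,s],\qquad f=\psi_1=\psi_2\ \text{ on }S.
\end{equation}

\section{Countable systems of convex pieces}\label{s:sys}

Our standing hypotheses are as follows:
\begin{subequations}\label{e:H}
\begin{align}
&\text{$f\colon U\to\RR$ is continuous;}\\
&\text{$I$ is finite or countable, and $U=\textstyle\bigcup_{i\in I}A_i$;}\\
&\text{each $f_i\colon U\to\left]-\infty,+\infty\right]$ is convex and lower semicontinuous;}\\
&\text{$f=f_i$ on $A_i$ for every $i\in I$.}
\end{align}
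\end{subequations}
We call the sets $A_i$ \emph{cells} and the functions $f_i$ \emph{pieces}. Cells may overlap. They are \emph{locally finite} if each point of $U$ has a neighbourhood that meets $A_i$ for only finitely many $i$. For $x\in U$, we put $I(x):=\set{i\in I}{x\in A_i}$, and for $i\in I(x)$ we put
\[
\partial_if(x):=\set{x^*\in X^*}{(\forall z\in A_i)\ \scal{x^*}{z-x}\le f(z)-f(x)}.
\]
This set contains both of the usual subdifferentials $\partial f_i(x)$ and $\partial f(x)$.

\begin{remark}[convex cells]\label{r:close}
If $A_i$ is convex and the continuous function $f$ is convex on $A_i$, then $f$ is convex on $U\cap\cl A_i$. Hence $f+\iota_{U\cap\cl A_i}$ can serve as a piece. So for convex cells, \eqref{e:H} asks only that $f$ be continuous and convex on each cell, and the cells may be replaced by their closures in $U$. This replacement preserves local finiteness.
\end{remark}

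\begin{definition}[gluing condition]
Assume \eqref{e:H}. The \emph{gluing condition} holds at $x\in U$ if
\begin{equation}\label{e:G}
x\in\inte\bigcup_{i\in I(x)}A_i
\quad\text{and}\quad
\partial_if(x)\cap\partial_jf(x)\neq\varnothing\ \text{ for all distinct }i,j\in I(x).
\end{equation}
\end{definition}

The first requirement is automatic if the cells are locally finite and closed in $U$.

\begin{lemma}\label{l:glue}
Assume \eqref{e:H}. If the gluing condition holds at $x$, then $x$ is not a corner of $f$.
\end{lemma}
\begin{proof}
For small $u$, there are $i,j\in I(x)$ with $x+u\in A_i$ and $x-u\in A_j$. Then $2f(x)\le f(x+u)+f(x-u)$. Indeed, if $i=j$, this follows from the convexity of $f_i$. If $i\ne j$, add the two inequalities given by an element of $\partial_if(x)\cap\partial_jf(x)$. So \eqref{e:second} fails for every $v$.
\end{proof}

\begin{proposition}[cells along a ridge]\label{p:cells}
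Assume \eqref{e:H}, and let $S=\gra h$ be a ridge as in Definition~\ref{d:ridge}. After shrinking $W$, the following hold:
\begin{enumerate}
\item\label{p:i} If the cells are convex, then $h$ is convex or concave.
\item\label{p:ii} If the cells are locally finite and closed in $U$, then there are $i\ne j$ with the following property. For every $y\in W$, the sets
\[
T_k(y):=\set{t\in[r,s]}{(y,t)\in A_k},\qquad k\in\{i,j\},
\]
have at least two elements each, and $\max T_i(y)=h(y)=\min T_j(y)$.
\item\label{p:iii} If the cells are convex and locally finite, then $h$ is affine.
\end{enumerate}
\end{proposition}
\begin{proof}
For $\alpha<\mu<\beta$, inequality \eqref{e:R} makes $h(y)$ the strict maximizer of $f(y,t)-\mu t$ over $t\in[r,s]$. Since the pieces are convex, it follows that
\begin{equation}\label{e:three}
\text{no cell contains $(y,t_-)$, $(y,h(y))$ and $(y,t_+)$ with $r\le t_-<h(y)<t_+\le s$.}
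\end{equation}
By Remark~\ref{r:close}, we may assume in all three parts that the cells are closed in $U$.

\ref{p:i}: The sets $\set{y\in W}{(y,h(y))\in A_i}$ are closed in $W$ and cover $W$. By Fact~\ref{f:baire}, we may assume that $S\subseteq A_i$ for one $i$. Apply Lemma~\ref{l:ab} to $A_i\cap(W\times[r,s])$. By \eqref{e:three}, $S\subseteq\gra a\cup\gra b$. Hence $h=a$ or $h=b$.

\ref{p:ii}: For $i,j\in I$ and $n\geq1$, let $Z_{i,j,n}$ consist of those $y\in W$ for which
\[
h(y)\in T_i(y)\cap T_j(y),\qquad \min T_i(y)\le h(y)-\tfrac1n,\qquad \max T_j(y)\ge h(y)+\tfrac1n.
\]
This set is closed in $W$, because the cells are closed in $U$ and $[r,s]$ is compact. Given $y\in W$, local finiteness provides a cell that contains points $(y,t)$ with $t<h(y)$ arbitrarily close to $h(y)$. That cell also contains $(y,h(y))$. The same holds on the other side, so the sets $Z_{i,j,n}$ cover $W$. By Fact~\ref{f:baire}, we may assume that $W$ lies in one of them. Now \eqref{e:three} gives $i\ne j$ and $\max T_i(y)=h(y)=\min T_j(y)$.

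\ref{p:iii}: By \ref{p:ii} and Lemma~\ref{l:ab}, $h$ is both concave and convex.
\end{proof}

\section{Main results}\label{s:main}

\begin{theorem}[main result I: nonconvexity forces a ridge]\label{t:I}
Assume \eqref{e:H}, and let $N$ be the set of points of $U$ at which $f$ is not locally convex. Then $N$ is the closure in $U$ of the union of all ridges of $f$. In particular, $f$ is convex if and only if it has no ridge.
\end{theorem}
\begin{proof}
The set $N$ is closed in $U$ and contains all corners, hence all ridges. Hypotheses \eqref{e:H} pass to every open ball in $U$. It is therefore enough to find one ridge when $N\neq\varnothing$.

The sets $M_{i,n}:=\set{x\in N\cap A_i}{f(x)\le n}$, where $i\in I$ and $n\in\mathbb N$, cover $N$. By Fact~\ref{f:baire}, there are $i$, $n$ and an open ball $V\subseteq U$ such that
\begin{equation}\label{e:dense}
\varnothing\ne N\cap V\subseteq\cl M_{i,n}.
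\end{equation}
The set $C:=\set{x\in U}{f_i(x)\le n}$ is convex, is closed in $U$, and contains $M_{i,n}$. Hence $N\cap V\subseteq C$. If $N\cap V$ meets $\inte C$, replace $V$ by a smaller ball around a common point. We may thus assume that
\[
N\cap V\cap\inte C=\varnothing\qquad\text{or}\qquad V\subseteq C.
\]

Since $V$ meets $N$, some three collinear points of $V$ violate the convexity inequality for $f$. Choose a splitting in which $v$ is the direction of their line. The violation persists under small translations. So there is a box $W\times[r_0,s_0]\subseteq V$ such that
\begin{equation}\label{e:lines}
\text{for every $y\in W$, the function $f(y,\cdot)$ is nonconvex on $J:=\oi{r_0}{s_0}$.}
\end{equation}

\emph{Case 1:} $N\cap V\cap\inte C=\varnothing$.
By \eqref{e:lines}, each segment $\{y\}\times J$ meets $N$, and hence meets $C$. Let $a$ and $b$ be given by Lemma~\ref{l:ab} for $C\cap(W\times[r_0,s_0])$. The region strictly between their graphs is open and contained in $C$, so it misses $N$. Therefore
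\[
N\cap(W\times J)\subseteq\gra a\cup\gra b.
\]
By Lemma~\ref{l:1d}\ref{l:1di}, every $f(y,\cdot)$ has a corner in $J$. After shrinking $W$, Lemma~\ref{l:graph} gives $h,r,s,\alpha,\beta$ such that \eqref{e:R} holds for $F=f$. Since $\gra h\subseteq N$, we have $h=a$ or $h=b$. If $a<b$, we shrink the box $W\times[r,s]$ around a point of $\gra h$ until it misses the other graph, keeping $h(W)\subseteq\oi rs$. Now Lemma~\ref{l:lens} applies to $f$ and shows that $\gra h$ is a ridge.

\emph{Case 2:} $V\subseteq C$.
Then $f_i$ is continuous on $V$ by Fact~\ref{f:cont}, and \eqref{e:dense} gives $f=f_i$ on $N\cap V$. By Lemma~\ref{l:max}, the continuous function $g:=\max\{f,f_i\}$ is convex on $V$. Moreover,
\begin{equation}\label{e:fg}
f\le g\ \text{ on }V,\qquad f=g\ \text{ on }N\cap V.
\end{equation}
In particular, $f$ is locally convex wherever $f<g$. By \eqref{e:lines} and Lemma~\ref{l:1d}\ref{l:1dii}, every $f(y,\cdot)$ has a corner in $J$. After shrinking $W$, Lemma~\ref{l:graph} again gives $h,r,s,\alpha,\beta$ such that \eqref{e:R} holds for $F=f$. Put $S:=\gra h$. Then $S\subseteq N$, so $f=g$ on $S$.

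Other points of $N$ may accumulate at $S$, so Lemma~\ref{l:lens} need not apply to $f$. To deal with this, set
\[
\mu:=\tfrac12(\alpha+\beta),\qquad L(y,t):=f(y,h(y))+\mu\big(t-h(y)\big).
\]
By \eqref{e:R},
\begin{equation}\label{e:fL}
f<L\quad\text{on }(W\times[r,s])\smallsetminus S.
\end{equation}

\emph{Case 2a:} $g\ge L$ on $W\times[r,s]$.
By \eqref{e:fg} and \eqref{e:fL}, $f$ is locally convex at all points of the box outside $S$. So $S$ is a ridge by Lemma~\ref{l:lens}.

\emph{Case 2b:} $g(y_0,t_0)<L(y_0,t_0)$ at some point of $W\times[r,s]$.
Then $t_0\neq h(y_0)$. Replacing $v$ by $-v$ changes $(h,r,s,\alpha,\beta)$ into $(-h,-s,-r,-\beta,-\alpha)$ and does not change $L$. So we may assume that $t_0>h(y_0)$. Replace $s$ by $t_0$, and shrink $W$ around $y_0$ so that $h(y)<s$ and $g(y,s)<L(y,s)$ for all $y\in W$.

For each $y\in W$, the function $(g-L)(y,\cdot)$ is convex, vanishes at $h(y)$, and is negative at $s$. Consequently,
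\begin{equation}\label{e:gL}
g(y,t)\ge L(y,t)\ \text{ if }r\le t\le h(y),\qquad
g(y,t)\le L(y,t)\ \text{ if }h(y)\le t\le s.
\end{equation}
Define $F$ on $W\times[r,s]$ by
\[
F(y,t):=\begin{cases}f(y,t),&\text{if }t\le h(y);\\ g(y,t),&\text{if }t\ge h(y).\end{cases}
\]
It is well defined and continuous because $f=g$ on $S$. Above $S$, it is locally convex because $g$ is convex. Below $S$, \eqref{e:fL} and \eqref{e:gL} give $f<g$, so it is locally convex there as well.

Furthermore, $F$ satisfies \eqref{e:R} with $(\mu,\beta)$ in place of $(\alpha,\beta)$. For $t\le h(y)$, this is the inequality already known for $f$. For $t\ge h(y)$, it is the second half of \eqref{e:gL}. By Lemma~\ref{l:lens}, the functions $f(y,h(y))-\mu h(y)$ and $f(y,h(y))-\beta h(y)$ are convex in $y$. Since $f\le F$, with equality on $S$, the patch $S$ is a ridge of $f$ with slopes $\mu<\beta$.
\end{proof}

\begin{theorem}[main result II: the exceptional sets]\label{t:II}
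Let $E$ be any subset of $U$. Fix one of the following classes of systems \eqref{e:H}, together with the stated type of patch:
\begin{enumerate}[label={\rm(\Alph*)}]
\item all systems, and d.c.\ patches;
\item systems with convex cells, and convex patches;
\item systems with locally finite convex cells, and flat patches.
\end{enumerate}
Then the following hold:
\begin{enumerate}
\item\label{t:IIi} Suppose that $E$ contains no patch of this type. If a system in the class satisfies the gluing condition on $U\smallsetminus E$, or merely if $f$ has no corner in $U\smallsetminus E$, then $f$ is convex and
\begin{equation}\label{e:subd}
(\forall x\in U)\quad\varnothing\ne\partial f(x)\subseteq\bigcap_{i\in I(x)}\partial_if(x).
\end{equation}
\item\label{t:IIii} Suppose that $E$ contains a patch of this type, and in case {\rm(B)} that $X$ is separable. Then the class contains a system for which $f$ is Lipschitz and nonconvex, although every $x\in U\smallsetminus E$ satisfies the gluing condition and even $\bigcap_{i\in I(x)}\partial f_i(x)\ne\varnothing$. In cases {\rm(A)} and {\rm(C)}, two cells that are closed in $U$ suffice.
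\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:IIi}: In view of Lemma~\ref{l:glue}, all corners of $f$ lie in $E$. If $f$ were nonconvex, then $E$ would contain a ridge by Theorem~\ref{t:I}. A ridge is a d.c.\ patch. By Proposition~\ref{p:cells}, it contains a convex patch in case (B) and a flat patch in case (C). This is excluded, so $f$ is convex. Fact~\ref{f:cont} now gives \eqref{e:subd}.

\ref{t:IIii}: We use the truncation from the proof of \cite[Theorem~1.3]{HPR}; compare also \cite[Example~7.3]{BLP}. Let $S=\gra(p-q)\subseteq E$, where $p,q\colon W\to\RR$ are continuous and convex. In cases (B) and (C) we take $q=0$, and in case (C) we take $p$ affine. After a translation and a subtraction of constants, $0\in W$ and $p(0)=q(0)=0$.

Shrink $W$ around $0$ so that $p$ and $q$ are $\kappa$-Lipschitz, and extend them to Lipschitz convex functions on $Y$. Affine functions are extended affinely; otherwise we use $y\mapsto\inf_{w\in W}\big(p(w)+\kappa\|y-w\|\big)$, and likewise for $q$. The functions
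\[
g_1(y,t):=q(y)+t,\qquad g_2(y,t):=p(y)
\]
are convex on $X$, vanish at $0$, and have a common Lipschitz constant $K$. Choose $\rho>0$ so that $B:=\set{x}{\|x\|\le\rho}$ lies in $U\cap(W\times\RR)$. Put $k(x):=(K+1)\|x\|-\rho$, and define on $U$
\[
f_j:=\max\{g_j,k\},\quad f:=\min\{f_1,f_2\},\quad A_1:=\{g_1\le g_2\},\quad A_2:=\{g_2\le g_1\}.
\]
Then \eqref{e:H} holds and $f$ is Lipschitz. It is nonconvex, since $f(0,t)=\min\{t,0\}$ for small $|t|$.

The closed set $\Sigma:=B\cap\{g_1=g_2\}$ lies in $S$, hence in $E$. We claim that
\begin{equation}\label{e:near}
x\in A_j\smallsetminus\Sigma\quad\Rightarrow\quad f=f_j\text{ near }x.
\end{equation}
This is clear if $g_1(x)\ne g_2(x)$. Otherwise $x\notin B$, so $k(x)>K\|x\|\ge g_1(x)=g_2(x)$, and $f=f_1=f_2=k$ near $x$.

The subdifferential of a convex function is determined locally. Hence, at each $x\in U\smallsetminus\Sigma$, all active pieces have the same nonempty subdifferential. This settles (A). It also settles (C), where both cells are convex.

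In case (B), the cell $A_2$ is convex and contains $\Sigma$. Keep it and discard $A_1$. By \eqref{e:near} and separability, $U\smallsetminus\Sigma$ is a union of countably many open balls, on each of which $f$ agrees with $f_1$ or with $f_2$. Add these balls as cells, with the corresponding pieces. Every $x\in U\smallsetminus\Sigma$ is now interior to an active cell, and all active pieces again agree with $f$ near $x$.
\end{proof}

\begin{remark}[the theorem of Bauschke, Lucet and Phan]\label{r:BLP}
In \cite[Theorem~5.1]{BLP}, the space is Euclidean, $I$ is finite, and $f=\min_if_i$. The proper convex functions $f_i$ are continuous on their domains and agree on overlaps, and $\dom f$ is convex of dimension at least two. Work in the affine hull of $\dom f$, with $U:=\ri\dom f$ and $A_i:=U\cap\dom f_i$.

The compatibility of the domains assumed in \cite{BLP} implies that each $A_i$ is closed in $U$. Hence $f|_U$ is continuous, and we have a system of class (C). The remaining assumption is that $\bigcap_{i\in I(x)}\partial f_i(x)\neq\varnothing$ whenever several pieces are active at $x\in U\smallsetminus E$, where $E$ is finite. It implies the gluing condition on $U\smallsetminus E$. Theorem~\ref{t:II} thus gives convexity on $\ri\dom f$. It shows that pairwise intersections suffice, and that ``$E$ is finite'' can be replaced by ``$E$ contains no flat patch'' but by no weaker condition on $E$.

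Convexity extends to $\dom f$ if $f|_{\dom f}$ is continuous, for instance if all the domains are closed. The proof in the arXiv version of \cite{BLP} uses this continuity too, through Lemma~2.6 there. Some condition at the boundary is needed: consider $f_1=\iota_D$ and $f_2=\iota_{\{e\}}-1$, where $D$ is an open disc and $e$ is a point of its boundary.
\end{remark}

\begin{remark}[removable sets]\label{r:rem}
A closed set in $\RR^d$ is \emph{removable} if every continuous function that is locally convex outside it is convex. Sufficient conditions are due to Tabor and Tabor \cite{TT}, whose result covers closed sets of zero $(d-1)$-dimensional Hausdorff measure, and to Pokorn\'y and Rmoutil \cite{PR}. Hru\v ska, Pokorn\'y and Rmoutil \cite[Theorem~1.3]{HPR} proved that the graph of a Lipschitz function is removable if and only if the function is nowhere d.c. As indicated above, Lemma~\ref{l:lens} and the construction for Theorem~\ref{t:II}\ref{t:IIii} adapt parts of their proof. Writing a surface of kinks as a difference of convex functions attached to two slopes goes back to Zaj\'\i\v cek \cite{Zaj}.

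In \cite[Theorem~1.3]{HPR}, the set $N$ is known in advance to lie in a Lipschitz graph. In Theorem~\ref{t:I} the graph has to be found, and $N$ may have positive volume (Example~\ref{ex:balls}). Moreover, our set $E$ is arbitrary, and only a pointwise condition is imposed outside it. Without a hypothesis such as \eqref{e:H}, Theorem~\ref{t:II}\ref{t:IIi} is false, since there are nonremovable totally disconnected compact sets in the plane \cite{Pok,PR}, even of finite length \cite[Theorem~1.2]{HPR}.
\end{remark}

For locally finite cells, the test points can be adapted to the system. Suppose that two convex cells $A_i$ and $A_j$ have nonempty interiors and lie on opposite sides of a closed hyperplane $H$. The interior $\Gamma$ of $A_i\cap A_j$ relative to $H$, if it is nonempty, is called a \emph{wall}. Each of the two cells contains a cone with base $\Gamma$. Hence every $x\in\Gamma$ is the centre of an open ball that $H$ cuts into a half inside $A_i$ and a half inside $A_j$. If $w$ is not parallel to $H$, then the \emph{jump}
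\begin{equation}\label{e:jump}
\sigma_w(x):=\lim_{\tau\downarrow0}\frac{f(x+\tau w)+f(x-\tau w)-2f(x)}{\tau}\in\left[-\infty,+\infty\right[
\end{equation}
exists, because the quotient is nondecreasing in $\tau$ while $x\pm\tau w$ stay in such a ball.

\begin{theorem}[main result III: dense sets of test points]\label{t:III}
Assume \eqref{e:H}, with cells that are locally finite and closed in $U$. Then the following are equivalent:
\begin{enumerate}[label={\rm(\alph*)}]
\item $f$ is convex.
\item For all $i\neq j$, we have $\partial_if(x)\cap\partial_jf(x)\ne\varnothing$ on a dense subset of $A_i\cap A_j$.
\end{enumerate}
If the cells are convex, then these are also equivalent to:
\begin{enumerate}[label={\rm(\alph*)},start=3]
\item For every wall $\Gamma$, there is a vector $w$ not parallel to $\Gamma$ such that $\sigma_w\ge0$ on a dense subset of $\Gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
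If $f$ is convex, then (b) follows from Fact~\ref{f:cont}, and (c) is clear. Suppose that $f$ is not convex. Take a ridge $S=\gra h$ from Theorem~\ref{t:I}, shrunk as in Proposition~\ref{p:cells}\ref{p:ii}, with the indices $i\ne j$ given there.

Then $S=A_i\cap A_j\cap(W\times\oi rs)$ is relatively open in $A_i\cap A_j$. Let $x=(y,h(y))\in S$ and $x^*\in\partial_if(x)$. Choose $t\in T_i(y)$ with $t<h(y)$. By \eqref{e:R},
\[
(t-h(y))\scal{x^*}{v}\le f(y,t)-f(x)\le\beta(t-h(y)),
\]
so $\scal{x^*}v\ge\beta$. In the same way, $\scal{x^*}v\le\alpha$ for all $x^*\in\partial_jf(x)$. The two sets are disjoint at every $x\in S$, so (b) fails.

Now let the cells be convex. Then $h$ is affine by Lemma~\ref{l:ab}, so $S$ is relatively open in a closed hyperplane $H$. The same lemma shows that $A_i$ and $A_j$ have nonempty interiors. Within the box $W\times[r,s]$ they lie on opposite sides of $H$. The same is true globally, as one sees by joining any of their points to a point of $S$. Thus $S$ is relatively open in a wall $\Gamma$.

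Let $w=(z,\theta)$ be any vector not parallel to $H$. The difference $\psi_2-\psi_1=(\beta-\alpha)(t-h(y))$ is affine, and its linear part $\ell$ satisfies $\ell(w)\neq0$. Since $\sigma_w=\sigma_{-w}$, we may assume that $\ell(w)>0$. A convex function of one variable is differentiable outside a countable set, so we can choose $y\in W$ such that $\tau\mapsto p(y+\tau z)$ is differentiable at $0$. At $x:=(y,h(y))$, \eqref{e:roof} gives
\[
f(x+\tau w)+f(x-\tau w)-2f(x)\le\psi_1(x+\tau w)+\psi_2(x-\tau w)-2\psi_1(x)=-\tau\ell(w)+o(\tau).
\]
So the quotient in \eqref{e:jump} is negative for some $\tau>0$ for which $x\pm\tau w$ lie in the ball described before \eqref{e:jump}. By continuity, both properties persist, with the same $\tau$ and the same ball, at all points of $\Gamma$ near $x$. By monotonicity of the quotient, $\sigma_w<0$ at all these points. So (c) fails.
\end{proof}

\begin{remark}[polyhedral subdivisions]\label{r:poly}
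For piecewise affine functions on a finite polyhedral complex, the test across walls is standard; see, e.g., \cite[Section~3]{BGH}. Singh and Lucet \cite{SL} gave linear-time tests for planar piecewise quadratic and cubic functions. Theorem~\ref{t:III} needs no smoothness of the pieces, and its part (b) needs no convexity of the cells.
\end{remark}

\section{Tests for convexity}\label{s:test}

In this section, $X=\RR^d$ with $d\ge2$.

\begin{example}
The function \eqref{e:PQ} is convex. (The case $d=2$ is \cite[Example~6.1]{BLP}.)
\end{example}
\begin{proof}
It is continuous, since $0\le f\le P+Q$ takes care of the origin. The function $\Phi(a,b):=(a^2+b^2)/(a+b)$ is convex on $\{a+b>0\}$, and $P$ and $Q$ are linear on each closed orthant. So the closed orthants can be used as cells. On a wall exactly one coordinate $x_k$ vanishes. For the corresponding unit vector $e_k$,
\[
\sigma_{e_k}=\frac{\partial\Phi}{\partial a}(P,Q)+\frac{\partial\Phi}{\partial b}(P,Q)=\frac{4PQ}{(P+Q)^2}\ge0.
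\]
Theorem~\ref{t:III} completes the proof.
\end{proof}

One set of test points serves for all systems at once.

\begin{corollary}[a universal test set]\label{c:grid}
Let $T$ be the set of points of $\RR^d$ that have at least $d-1$ rational coordinates. Assume \eqref{e:H}. Then $f$ is convex if and only if it has no corner in $T\cap U$. The set $T$ has Hausdorff dimension one, and no set of smaller Hausdorff dimension has this property, even for systems with two convex cells.
\end{corollary}
\begin{proof}
Let $\gra h$ be a patch. The open connected set $W\times\RR$ contains points of $\mathbb Q^d$ above and below it. They can be joined within this set by a polygonal path with rational vertices and with edges parallel to the coordinate axes. This path lies in $T$ and crosses $\gra h$. So $U\smallsetminus T$ contains no patch, and Theorem~\ref{t:II}\ref{t:IIi} applies.

The set $T$ is a countable union of lines. A set of Hausdorff dimension less than one projects to a null set on the first axis, so it misses some hyperplane that meets $U$. Now use Theorem~\ref{t:II}\ref{t:IIii} and Lemma~\ref{l:glue}.
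\end{proof}

\begin{corollary}\label{c:pas}
Assume \eqref{e:H}, and let $E\subseteq U$ contain no homeomorphic copy of $[0,1]^{d-1}$. Suppose that at each point of $U\smallsetminus E$, the function $f$ is locally convex, or is G\^ateaux differentiable, or satisfies the gluing condition. Then $f$ is convex.
\end{corollary}
\begin{proof}
The set $E$ contains no patch, and $f$ has no corner outside $E$. Apply Theorem~\ref{t:II}\ref{t:IIi}.
\end{proof}

Pasqualini \cite{Pas} claimed that a continuous function is convex if it is locally convex outside a set containing no $(d-1)$-dimensional continuum. Pokorn\'y \cite{Pok} disproved this. By Corollary~\ref{c:pas}, the claim is true for all functions with countably many convex pieces.

\begin{corollary}\label{c:sub}
Assume \eqref{e:H}. If $f$ is subharmonic, or convex in each coordinate separately, then $f$ is convex.
\end{corollary}
\begin{proof}
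Otherwise $f$ has a ridge. Its convex functions $p$ and $q$ are differentiable almost everywhere, so $\psi_1$ and $\psi_2$ are both differentiable at some point $x$ of the ridge. Their gradients $a_1$ and $a_2$ at $x$ differ, because $\alpha\ne\beta$. By \eqref{e:roof},
\[
f(x+u)+f(x-u)-2f(x)\le-|\scal{a_1-a_2}{u}|+o(\|u\|).
\]
Averaging over a small sphere contradicts subharmonicity. Taking $u$ along a coordinate axis that is not orthogonal to $a_1-a_2$ contradicts separate convexity.
\end{proof}

That separate convexity excludes corners is known; \cite[Lemma~3.1]{PR} proves it in the plane and credits the observation to \v Sver\'ak.

\section{Scope of the hypotheses}\label{s:lim}

A continuous selection of finitely many continuous convex functions is d.c., by the mixing lemma of Vesel\'y and Zaj\'\i\v cek \cite{VZ}. Functions that satisfy \eqref{e:H} can be much less regular.

\begin{example}[a large set of nonconvexity]\label{ex:balls}
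Let $U$ be the open unit ball of $\RR^d$. Choose disjoint open balls $B_n\subseteq U$, with centres $c_n$ and radii $\rho_n\to0$, whose union is dense in $U$ and has smaller volume than $U$. Put
\[
f(x):=\rho_n^{-1/2}\big(\|x-c_n\|-\rho_n\big)\ \text{ on }B_n,\qquad f:=0\ \text{ on }A_0:=U\smallsetminus\textstyle\bigcup_nB_n.
\]
Then \eqref{e:H} holds, and $f$ is not locally Lipschitz. Each point of $A_0$ maximizes $f$, and $f$ is nonconstant near it. So $N=A_0$, which has positive volume.
\end{example}

\begin{example}[countably many cells must cover every point]
Let $c$ be the Cantor function and let $f(t):=-\int_0^tc$ on $\oi01$. Then $f$ is differentiable, so it has no corner, and yet it is nonconvex. It is affine on each of countably many open intervals whose union is dense and has full measure. Hence Theorem~\ref{t:I} fails if a closed null set is left uncovered. Adding the remaining points as singleton cells shows that it also fails for uncountable $I$.
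\end{example}

\begin{example}[the first half of the gluing condition]
Let $f(t):=-|t|$ on $\RR$, with cells $\left]-\infty,0\right]$ and $\left[1/n,+\infty\right[$ for $n\ge1$. At every point, the sets $\partial_if$ of the active cells have a common element. The only failure of \eqref{e:G} is that the active cell at $0$ is not a neighbourhood of $0$.
\end{example}

\begin{example}[density is needed for every subdivision]
Fix locally finite convex cells that cover $U$, are closed in $U$, and have nonempty, pairwise disjoint interiors. Let $S$ be any flat patch in a wall between $A_i$ and $A_j$. Construct $f$ as in the proof of Theorem~\ref{t:II}\ref{t:IIii}, with $\rho$ so small that $B\subseteq\inte(A_i\cup A_j)$. The other cells then miss $B$. The function $f$ is convex on each side of the hyperplane of the wall and is locally convex outside $S\cap B$. Hence it is convex on every cell, and it passes the pointwise tests in Theorem~\ref{t:III}(b) and (c) at all points outside $S$. But it is not convex. So for such a subdivision, a set of points suffices for the test (c) if and only if it is dense in every wall.
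\end{example}

\end{document}
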